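# A LOGARITHMIC LOWER BOUND FOR DIVERGING WEIGHTS IN THE GRADIENT FLOW OF TANH NETS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For any feedforward net of tanh neurons and any finite training set, each solution $w(t)$ of the gradient system for the square error either converges, or has $|w(t)|/\log t$ tending to one of finitely many limits in $(0,\infty]$. Thus the weight vector never diverges more slowly than logarithmically. The proof rests on a Łojasiewicz inequality with a singly exponential threshold, which we derive from a transcendence theorem of Ax.

## 1 Introduction

Weights trained by backpropagation may seem to have settled while they are really drifting to infinity. Sontag drew attention to this in [So88]. He proved that a single neuron has no bounded solutions on separable data, and argued heuristically, on an example with one weight, that the growth is logarithmic. He then proposed a "log rule", according to which $t\dot w(t)$ approaches a constant, and asked how widely it holds.

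Much is now known under structural assumptions. Logarithmic growth was proved for linear classifiers on separable data, with suitable exponential-tailed losses, in [SHNGS18]. Logistic regression on arbitrary data is treated in [JT19]. Homogeneous nets of order $L$ with such losses grow like $(\log t)^{1/L}$ once they fit the labels [LL20], and [CZWMLB25] treats nearly homogeneous nets.

For general nets and data, Kranz, Gallon, Dereich and Jentzen [KGDJ25] show that a solution either converges or tends to infinity, and Do, Jentzen and Kuckuck [DJK26] show that in the second case its direction converges. The rate given in [KGDJ25] is the upper bound $O(\sqrt t)$, and logarithmic growth appears there as a numerical observation. We know of no general lower bound in the literature.

We prove that the rate in Sontag's example is, up to a constant, the slowest possible one. For every tanh net and every finite training set, a solution of the gradient system that does not converge satisfies

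$$|w(t)|/\log t\to\lambda\in(0,\infty],$$

and only finitely many values of $\lambda$ occur. Nothing is assumed about depth, separability, initial weights, or the success of training. Nets with softplus units or attention obey the same statement with a power of $|w|$ in place of $|w|$. For tanh nets with $\lambda<\infty$ we also prove the log rule in a mean square sense. This covers the runs in which the error for $\pm1$ targets tends to zero, provided that the output weights are all trained. In those runs the constant in the log rule is *zero for every hidden weight*.

The lower bound may look obvious, since no neuron has slope below $e^{-C(1+|w|)}$. But the gradient is a sum of terms that can cancel, and the flow seeks out the valleys where they cancel best. Section 6 gives a sigmoid with exponential tails for which a net diverges like $\log\log t$, so estimates on the tails cannot suffice. The global Łojasiewicz inequalities that we know for functions of this kind, [Lo95] and [Ga95], involve iterated exponentials, and a bound of that form leads only to an iterated logarithm of $t$. Our main work, in Section 3, is to show that a single exponential is enough.

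## 2 The error functions

A *program* is a finite list of functions $x_1,\dots,x_N$ of $w\in\mathbb R^m$, called nodes. The list starts with the coordinates of $w$. Each later node is a real constant, the sum or product of two earlier nodes, the exponential of an earlier node, or the logarithm of an earlier node that is everywhere positive. Throughout, $E$ is the last node of a program. In particular it is real analytic.

Each exponential or logarithmic step links two nodes by a relation $x_j=\exp x_i$. We then call $x_i$ an *exponent*, and we put

$$S(w)=1+\log(1+|w|)+\max_{z\text{ an exponent}}|z(w)|.$$

Every node is a polynomial in $w$, the exponents $z$, and the functions $e^z$. Every partial derivative of a node is a polynomial in the nodes and the functions $e^{-z}$. So each derivative is bounded by $e^{CS}$, with $C$ depending on its order. The bound for first derivatives gives

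$$S(w')\le S(w)+1\quad\text{whenever}\quad |w'-w|\le e^{-C(S(w)+1)}. \tag{1}$$

We say that $E$ has *degree* $D\ge1$ if $S(w)\le C(1+|w|)^D$.

In a *tanh net*, each neuron applies $\tanh$ to a bias plus a weighted sum of inputs and of outputs of earlier neurons. Weights may be shared or held fixed, and $w$ lists the trained ones. Since

$$\tanh z=1-2\exp(-\log(1+e^{2z}))$$

and the outputs of neurons are bounded, the square error on a finite training set has degree 1. The same is true with logistic neurons or the cross-entropy error. A softplus net with $L$ layers has degree $L$. Softmax attention, and normalization with a positive regularizing constant, also give errors of finite degree.

"Definable" will mean definable with parameters in the real exponential field, which is o-minimal by Wilkie's theorem [Wi96]. We use the following standard consequences; see [Dr98].

1. The germs at $+\infty$ of definable functions of one variable form a real closed field $H$, closed under differentiation. Each germ is eventually $C^1$ and monotone.
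2. A point can be chosen definably from each member of a definable family of nonempty sets.
3. In a definable family of maps from subsets of $\mathbb R$ to $\mathbb R^m$, each domain splits into a bounded number of points and intervals on which all coordinates are $C^1$ and monotone. Hence a member with values in a ball of radius $R$ has length at most $CR$, jumps not being counted.

The first two facts give *curve selection*. Suppose that a definable set contains a sequence tending to infinity, along which some definable functions have finite limits. Then it contains a definable curve $w(r)$, with $|w(r)|=r$, along which they have the same limits. The coordinates of $w(r)/r$ are bounded and monotone, so $w'(r)=w(r)/r+o(1)$. Writing $\partial_r$ for the radial derivative, we have along such a curve

$$\frac{d\varphi}{dr}=\partial_r\varphi+o(|\nabla\varphi|) \tag{2}$$

for every $C^1$ function $\varphi$.

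## 3 Very small errors

We shall show that relations which hold very accurately along a curve hold exactly along a nearby curve. Write $\tau$ for the variable of the germs in $H$, and let

$$\mathcal O=\{f: |f|\le e^{\varepsilon\tau}\text{ for every }\varepsilon>0\},\qquad \mathfrak m=\{f:|f|\le e^{-\varepsilon\tau}\text{ for some }\varepsilon>0\}.$$

The inequalities are meant for large $\tau$. For $f\ne0$ the ratio $\log|f|/\tau$ has a limit, so the elements of $\mathcal O\setminus\mathfrak m$ are invertible in $\mathcal O$. Thus $\mathbf k=\mathcal O/\mathfrak m$ is a field containing $\mathbb R$. A bar will denote the class in $\mathbf k$.

The derivative $f'$ of a germ has eventually constant sign. Integrating it, we see that differentiation preserves both $\mathcal O$ and $\mathfrak m$, and that $f'\in\mathfrak m$ implies $f\in\mathbb R+\mathfrak m$. So $\mathbf k$ is a differential field whose constants are the real numbers.

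We need the following result [Ax71, Theorem 3].

> **Ax's theorem.** Let $F$ be a field of characteristic zero, and let $\mathcal D$ be a set of derivations of $F$ with common field of constants $F_0$. Let $\zeta_1,\dots,\zeta_p\in F$ be linearly independent over $\mathbb Q$ modulo $F_0$. Let $\eta_1,\dots,\eta_p\in F$ be nonzero, with $\partial\eta_l=\eta_l\,\partial\zeta_l$ for all $l$ and all $\partial\in\mathcal D$. Then the transcendence degree of $F_0(\zeta,\eta)$ over $F_0$ is at least $p+\operatorname{rank}(\partial\zeta_l)_{\partial,l}$.

The next proof borrows three ideas. Lifting a residue field is familiar from [DL95], passing to a nonsingular system of equations from [Wi96], and using Ax's theorem to count derivations from [Ki10].

**Lemma 1.** Let $x\in\mathcal O^N$. Suppose that for certain pairs $(i,j)$ we have $x_j=\exp x_i$ and $x_j\notin\mathfrak m$. Then there is $\tilde x\in\mathcal O^N$ such that

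- $\tilde x-x\in\mathfrak m^N$;
- $\tilde x_j=\exp\tilde x_i$ for the same pairs;
- $P(\tilde x)=0$ for every real polynomial $P$ with $P(x)\in\mathfrak m$.

**Proof.** We first remove linear relations among the exponents. The first members $x_i$ of the pairs generate a free abelian subgroup of the vector space $\mathbf k/\mathbb R$. Represent a basis of this group by integer combinations $\zeta_1,\dots,\zeta_p$ of these $x_i$. Then $\eta_l=\exp\zeta_l$ is invertible in $\mathcal O$. For each pair there are $c\in\mathbb R$ and integers $q_l$ with

$$x_i\equiv c+\sum_l q_l\zeta_l,\qquad x_j\equiv e^c\prod_l\eta_l^{q_l}\pmod{\mathfrak m}.$$

Append $\zeta$ and $\eta$ to $x$, and keep writing $N$ for its length. The third property in the lemma turns these congruences, with denominators cleared, into equalities for $\tilde x$. So it is enough to obtain the second property for the pairs $(\zeta_l,\eta_l)$.

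Let $\mathfrak p$ be the prime ideal of real polynomials vanishing at $\bar x$. Let $F=\mathbb R(\bar x)\subset\mathbf k$, and let $d$ be its transcendence degree over $\mathbb R$. The polynomial ring localized at $\mathfrak p$ is regular of dimension $N-d$. Hence there are $P_1,\dots,P_{N-d}\in\mathfrak p$ and $Q\notin\mathfrak p$ such that

$$Q\,\mathfrak p\subset(P_1,\dots,P_{N-d}). \tag{3}$$

The derivations $\partial$ of $F$ over $\mathbb R$ correspond, through $\partial\mapsto\partial\bar x$, to the vectors of $F^N$ orthogonal to all the $\nabla P_s(\bar x)$. Let $\mathcal D$ be the space of those which also satisfy $\partial\bar\eta_l=\bar\eta_l\,\partial\bar\zeta_l$ for all $l$. Thus $\mathcal D$ is the solution space of $N-d+p$ linear equations over $F$. We claim that these equations are independent.

The vector $\bar x'\in\mathbf k^N$ of derivatives with respect to $\tau$ satisfies all the equations. It is therefore a $\mathbf k$-linear combination of solutions in $F^N$. By the chain rule, an element of $F$ killed by all of $\mathcal D$ has zero derivative in $\mathbf k$, and so is real. We may thus apply Ax's theorem with $F_0=\mathbb R$. If $d_0$ is the transcendence degree of $\mathbb R(\bar\zeta,\bar\eta)$, it says that the map $\partial\mapsto\partial\bar\zeta$ on $\mathcal D$ has rank at most $d_0-p$. The kernel of this map consists of the derivations of $F$ over $\mathbb R(\bar\zeta,\bar\eta)$, and has dimension $d-d_0$. Hence $\dim\mathcal D\le d-p$, which proves the claim.

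Now let $\Phi$ be the map on $\mathbb R^N$ with the $N-d+p$ components $P_s$ and $\eta_l-\exp\zeta_l$. Its Jacobian at $x$ has entries in $\mathcal O$, and reduces modulo $\mathfrak m$ to the matrix of the linear equations just considered. So it has a maximal square submatrix $J$ that is invertible over $\mathcal O$. Freeze the coordinates that do not belong to $J$.

We have $|\Phi(x)|\le e^{-\varepsilon\tau}$ for some $\varepsilon>0$. The entries of $J^{-1}$, and the second derivatives of $\Phi$ on the unit ball about $x(\tau)$, are at most $e^{o(\tau)}$. For large $\tau$, therefore,

$$\xi\mapsto\xi-J^{-1}\Phi(x+\xi)$$

is a contraction of the ball $|\xi|\le e^{-\varepsilon\tau/2}$ into itself. Its fixed point is unique, and hence definable in $\tau$. Put $\tilde x=x+\xi$. Then $\Phi(\tilde x)=0$, and $Q(\tilde x)\equiv Q(x)\not\equiv0$. By (3), all of $\mathfrak p$ vanishes at $\tilde x$. ∎

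**Theorem 1.** Let $E$ be computed by a program, and let $E_0\in\mathbb R$. There is $K\ge1$ with the following property. If

$$0<|E(w)-E_0|\le e^{-KS(w)},$$

then

$$|\nabla E(w)|\ge|E(w)-E_0|^{1-1/K},$$

and $E$ takes the value $E_0$ within distance $|E(w)-E_0|^{1/K}$ of $w$.

**Proof.** We may take $E_0=0$. Suppose that no $K$ works, and choose a counterexample $w$ for each $K$, definably. Along this curve $|E|\le e^{-K}$, so we may use $\tau=-\log|E|$ as the parameter. Then $K(\tau)\to\infty$ and $S\le\tau/K=o(\tau)$.

The vector $x$ of node values therefore satisfies the hypotheses of Lemma 1, with the pairs given by the exponential and logarithmic steps. The resulting $\tilde x$ obeys every step of the program. So it is the vector of node values at a point $\tilde w$. Since $E(w)\in\mathfrak m$, we have $E(\tilde w)=0$. Moreover $\xi=w-\tilde w$ satisfies

$$|\xi|\le e^{-\delta\tau}=|E(w)|^\delta$$

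for some fixed $\delta>0$. This gives the second conclusion for large $\tau$.

If a polynomial in $\tilde x$ lies in $\mathfrak m$, then so does the same polynomial in $x$, and hence the former is zero. So the field $\mathbb R(\tilde x)$ is contained in $\mathcal O$. By the usual bound for the roots of a monic polynomial, its real closure $L$ in $H$ is contained in $\mathcal O$ as well. As $L$ is a field, each of its positive elements exceeds every element of $\mathfrak m$.

Let $T$ be the Taylor polynomial of $E$ at $\tilde w$, of a fixed degree $M\ge3/\delta$. Its coefficients lie in $L$, and $T(0)=0$. By (1), $S=o(\tau)$ on the segment from $w$ to $\tilde w$. The derivatives of order $M+1$ are thus at most $e^{o(\tau)}$ there, and

$$E(w)=T(\xi)+O(e^{-2\tau}),\qquad\nabla E(w)=\nabla T(\xi)+O(e^{-2\tau}).$$

The inequality of Bochnak and Łojasiewicz [BL71] says that a real analytic function $f$ with $f(0)=0$ satisfies $|f(y)|\le2|y||\nabla f(y)|$ on some ball $|y|<\rho$. For polynomials of degree at most $M$ this is a first-order statement about ordered fields. By Tarski's transfer principle it holds for $T$ over $L$, with some positive $\rho\in L$, and then over $H$ with the same $\rho$. Since $|\xi|\in\mathfrak m$, we have $|\xi|<\rho$. Therefore

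$$e^{-\tau}\le2e^{-\delta\tau}|\nabla E(w)|+O(e^{-2\tau}).$$

So $|\nabla E(w)|\ge\frac13|E(w)|^{1-\delta}$, which gives the first conclusion for large $\tau$. This contradicts the choice of the curve. ∎

One consequence concerns any training method. If the error of a tanh net does not attain its infimum, then coming within $\varepsilon$ of the infimum requires $1+|w|\ge c\log(1/\varepsilon)$, with $c>0$ depending on the net and the data.

## 4 The growth of the norm

From now on $E$ is bounded below and has degree $D$. We study

$$\dot w=-\nabla E(w). \tag{$*$}$$

By the Cauchy–Schwarz inequality,

$$|w(t)-w(t')|^2\le(t-t')\,\bigl(E(w(t'))-E(w(t))\bigr),\qquad t'\le t, \tag{4}$$

so solutions exist for all $t\ge0$. By Łojasiewicz's theorem for analytic functions, a solution that does not converge satisfies $|w(t)|\to\infty$; see [AMA05].

Write $r=|w|$. For a definable $C^1$ function $\varphi$ on an open set, let $\mathcal K(\varphi)$ be the set of finite limits of $\varphi$ along sequences with $r\to\infty$ and $r|\nabla\varphi|\to0$. The next lemma is essentially contained in [DA00] and [DK21]. We include the short argument.

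**Lemma 2.** The set $\mathcal K(\varphi)$ is finite. The part of any solution of $(*)$ inside the ball $r\le R$ has length at most $CR$, where $C$ depends only on $E$.

**Proof.** Let $A_{R,\varepsilon}$ be the set of values of $\varphi$ on $\{r=R,\ R|\nabla\varphi|\le\varepsilon\}$. For each such value $a$, choose definably a point $\gamma(a)$ of this set with $\varphi(\gamma(a))=a$. Then $\nabla\varphi\cdot\gamma'=1$, so $|\gamma'|\ge R/\varepsilon$. By fact 3, $A_{R,\varepsilon}$ consists of at most $C$ points and intervals, of total length at most $C\varepsilon$. By curve selection, each element of $\mathcal K(\varphi)$ is within $\varepsilon$ of $A_{R,\varepsilon}$ for all large $R$. As $\varepsilon$ is arbitrary, $\mathcal K(\varphi)$ has at most $C$ elements.

For the second statement, choose definably a point $\gamma(a)$ minimizing $|\nabla E|$ on $\{r\le R,\ E=a\}$. Inside the ball, the element of length of a solution is $|dE|/|\nabla E|\le|\gamma'(E)|\,|dE|$. Now apply fact 3. ∎

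Given a number $E_\infty$, define on the open set $\{E>E_\infty,\ w\ne0\}$

$$\Delta=E-E_\infty,\qquad g=-\log\Delta,\qquad h=g/r^D.$$

Our use of $h$ is modelled on the control functions of [KMP00].

**Lemma 3.**

(a) Let $\varepsilon>0$. If $r$ is large and $\Delta$ is small, then $\partial_rE\le\varepsilon|\nabla E|$.

(b) Let $b>0$. If $r$ is large, $\Delta$ is small and $h\le b$, then $|\nabla E|\ge\frac b2\exp(-br^D)$.

(c) Let $I$ be a compact interval disjoint from $\mathcal K(h)$. On the set where $h\in I$, as $r\to\infty$, the quantity $r|\nabla h|$ stays above a positive constant, and $\partial_rh=o(|\nabla h|)$ uniformly.

(d) Let $D=1$. Along a sequence with $r\to\infty$ and $h\to h_\infty<\infty$, we have $\liminf|\nabla g|\ge h_\infty$.

**Proof.** In each case we select a curve of counterexamples and use (2).

(a) On the curve, $\Delta$ is positive, increasing, and tends to zero. This is impossible.

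(b) On the curve, $\Delta\to0$ and $|d\Delta/dr|\le(\frac b2+o(1))\exp(-br^D)$. Integrating from $r$ to $\infty$ gives $\Delta\le(\frac12+o(1))\exp(-br^D)$, contrary to $h\le b$.

(c) The first assertion follows from the definition of $\mathcal K(h)$. If the second fails, then $|dh/dr|\ge c/r$ on the curve. Since $h$ is monotone there, it is unbounded, contrary to $h\in I$.

(d) If $|\nabla g|\le b<h_\infty$ on the curve, then $g\le(b+o(1))r$, contrary to $h\to h_\infty$. ∎

**Theorem 2.** Let $E$ be bounded below and of degree $D$. There is a finite set $\Lambda\subset(0,\infty]$ such that every solution of $(*)$ either converges or satisfies

$$\lim_{t\to\infty}\frac{|w(t)|^D}{\log t}=\lambda\quad\text{for some }\lambda\in\Lambda.$$

In the second case $h(w(t))\to1/\lambda$, where $h$ is formed with $E_\infty=\lim E(w(t))$.

**Proof.** Take a solution that does not converge, so that $r\to\infty$ and $\Delta$ decreases strictly to zero. By (4), $r^2=O(t)$. Since $\int|\nabla E|^2dt$ is finite, $r|\nabla E|$ cannot stay above a positive constant. So $E_\infty$ belongs to the finite set $\mathcal K(E)$.

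*The function $h$ has a limit.* Let $I$ be as in Lemma 3(c). We have

$$\nabla g=r^{D-1}\,(r\nabla h+Dh\,w/r).$$

For $h\in I$ and large $r$, this gives

$$|\nabla g|\le Cr^D|\nabla h|,\qquad\nabla g\cdot\nabla h\ge\tfrac12r^D|\nabla h|^2.$$

The unit tangent of the solution is $\nabla g/|\nabla g|$. If $\sigma$ denotes arc length, it follows that $dh/d\sigma\ge c/r$ there. So at late times $h$ cannot cross $I$ downward. Nor can it remain in $I$ forever, because $\int d\sigma/r=\infty$. Since $\mathcal K(h)$ is finite, $h$ tends to a limit $h_\infty\ge0$ lying in the finite set $\{0,\infty\}\cup\mathcal K(h)$.

*The limit is finite.* If $h\to\infty$, then eventually $\Delta\le e^{-KS}$, with $K$ as in Theorem 1 for $E_0=E_\infty$. From then on

$$-\frac{d}{d\sigma}\Delta^{1/K}=\frac1K\,\Delta^{1/K-1}|\nabla E|\ge\frac1K.$$

The solution would have finite length, which it does not.

*Comparison with time.* Let $R(t)=\max_{t'\le t}r(t')$. For each $\varepsilon>0$, Lemma 3(a) gives $\dot r\ge-\varepsilon|\dot w|$ at late times. With Lemma 2, this yields $r(t)\ge(1-C\varepsilon)R(t)$ for large $t$. Hence $R(t)/r(t)\to1$.

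Let $b>h_\infty$. By Lemma 3(b) there is $t_0$ such that the speed on $[t_0,t]$ is at least $\frac b2\exp(-bR(t)^D)$. The length of this arc is at most $CR(t)$. So

$$t-t_0\le\frac{2C}b\,R(t)\exp(bR(t)^D).$$

It follows that $\limsup(\log t)/r^D\le h_\infty$.

For the opposite inequality, let $t'$ be the last time before $t$ at which $r(t')=(1-\varepsilon)r(t)$. By (4), $\varepsilon^2r(t)^2\le t\,\Delta(t')$. So for large $t$,

$$\log t\ge g(t')=(h_\infty+o(1))(1-\varepsilon)^Dr(t)^D.$$

Thus $(\log t)/r^D\to h_\infty$, and $\lambda=1/h_\infty>0$. There are finitely many possibilities for $E_\infty$, and for each of them finitely many for $h_\infty$. ∎

A lower bound holds for the discrete algorithm too, as long as its steps decrease the error sufficiently.

**Corollary.** Let $E$ be as in Theorem 2, and let $w_{k+1}=w_k-\alpha\nabla E(w_k)$ with $\alpha>0$. Assume that $E(w_{k+1})\le E(w_k)-a|\nabla E(w_k)|^2$ for some $a>0$ and all large $k$. Then either $w_k$ converges, or $\max_{j\le k}|w_j|^D\ge c\log k$ for some $c>0$ and all large $k$.

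**Proof.** If $w_k$ does not converge, then $r_k\to\infty$ by [AMA05]. Put $E_\infty=\lim E(w_k)$ and take $K$ from Theorem 1. Choose $b$ so that $KS\le br_k^D$ on the unit ball about $w_k$, for all large $k$.

Suppose that $\Delta_k\le\exp(-br_k^D)$ for some large $k$. While the later iterates stay in that ball, concavity and Theorem 1 give

$$\Delta_j^{1/K}-\Delta_{j+1}^{1/K}\ge\frac aK\,\Delta_j^{1/K-1}|\nabla E(w_j)|^2\ge\frac a{K\alpha}\,|w_{j+1}-w_j|.$$

The total distance travelled is then at most $(K\alpha/a)\Delta_k^{1/K}<1$. So the iterates never leave the ball, which is false. Hence Lemma 3(b) applies at all late iterates. Since $\sum_j|\nabla E(w_j)|^2$ is finite, we obtain $k\le C\exp(2b\max_{j\le k}r_j^D)$. ∎

## 5 The log rule

In degree 1, the number $\lambda$ can be read off the error curve. It also controls the quantity $t\dot w$ considered in [So88].

**Theorem 3.** Let $E$ be bounded below and of degree 1. For every solution of $(*)$ that does not converge,

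$$\limsup_{t\to\infty}\,t\,\Delta(t)=\lambda^2.$$

If $\lambda<\infty$, then the vector $b(T)=w(T)/\log T$ satisfies

$$\frac1{\log T}\int_1^T|t\dot w(t)-b(T)|^2\,\frac{dt}t\to0. \tag{5}$$

**Proof.** Call the upper limit $A$. If it is finite, integration by parts gives

$$\int_1^Tt|\dot w|^2dt=-\int_1^Tt\dot\Delta\,dt\le\Delta(1)+\int_1^T\Delta\,dt\le(A+o(1))\log T. \tag{6}$$

By the Cauchy–Schwarz inequality, $|w(T)-w(1)|^2\le(A+o(1))\log^2T$. So $\lambda^2\le A$ in all cases.

If $\lambda<\infty$, Lemma 3(d) gives $\frac d{dt}(1/\Delta)=|\nabla g|^2\ge\lambda^{-2}-o(1)$. Hence $A\le\lambda^2$.

Finally, expand the square in (5). The first term contributes at most $\lambda^2+o(1)$, by (6). The other two tend to $-2\lambda^2$ and $\lambda^2$. ∎

Along a nonconstant convergent solution, the classical Łojasiewicz inequality gives $\frac d{dt}(1/\Delta)\to\infty$. So *the weights of a tanh net converge under $(*)$ if and only if $E-E_\infty=o(1/t)$*.

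The main theorem of [DJK26] implies that $w/|w|$ converges along the diverging solutions of $(*)$. Combined with Theorem 2, it shows that $b(T)$ has a limit when $\lambda<\infty$, so (5) holds with a fixed vector in place of $b(T)$. That preprint is used nowhere else.

We now show that $\lambda$ is finite when a classification is learnt. The monotonicity argument is adapted from [LL20].

**Theorem 4.** Consider the square error of a tanh net with targets $\pm1$. Assume that the output neurons feed no other neurons, and that their incoming weights and biases are all trained and unshared. Write $w=(c,v)$, where $c$ lists these output weights. If $E(w(t))\to0$ along a solution of $(*)$, then $0<\lambda<\infty$ and

$$|c(t)|\sim\lambda\log t,\qquad|v(t)|=o(\log t),\qquad\frac1{\log T}\int_1^T|t\dot v|^2\,\frac{dt}t\to0.$$

**Proof.** We have $E=\sum_i\ell(z_i)$, where $\ell(z)=4(1+e^{2z})^{-2}$ and each $z_i$ is linear in $c$ with bounded coefficients. Since $E>0$ everywhere, the solution does not converge.

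Consider times at which $g=-\log E>1$. Then all $z_i$ are positive. For $z\ge0$ we have $\ell(z)\ge e^{-4z}$ and $-\ell'/\ell\ge4(1-e^{-2z})$. Hence $z_i\ge g/4$, and

$$c\cdot\nabla_cg=\sum_i\frac{\ell(z_i)}E\cdot\frac{-\ell'(z_i)}{\ell(z_i)}\,z_i\ge g\,(1-e^{-g/2})\ge g-1.$$

Therefore

$$\frac{d|c|}{dg}\le\frac{d\sigma}{dg}=\frac1{|\nabla g|}\le\frac{|c|}{g-1}.$$

So $|c|/(g-1)$ decreases to a limit $\mu$. This limit is positive, because $g\le4z_i\le C|c|$. The same display gives $\sigma\le(\mu+o(1))g$. Since $|c|\le|w|\le|w(0)|+\sigma$, both $|c|$ and $|w|$ are asymptotic to $\mu g$, and thus $|v|=o(g)$. By Theorem 2, $\lambda=\mu$ and $g\sim\log t$. The last assertion follows from (5). ∎

The weight named in Figure 5 of [So88] appears to lead from an input to a hidden neuron. We do not know the details of that experiment. Under the hypotheses of Theorem 4, however, $t\dot v$ cannot have a nonzero limit for such a weight.

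## 6 Some examples

*The order is sharp.* For the example $E=(1-\tanh w)^2$ of [So88] we have $g\sim4w$, so $\lambda=1/4$. For an integer $D$, take $E=(1-\tanh(w_1\cdots w_D))^2$ and start from equal positive weights. They remain equal and diverge, with $g\sim4w_1^D$. So $\lambda$ is finite, and the exponent in Theorem 2 cannot be improved.

*Cancellation can make the constant exponentially small.* Take one trained weight $w$, and set

$$s_0=\tanh(1-\tanh w),\qquad s_{j+1}=\tanh(s_j-\tanh s_j),\qquad E=s_n^2.$$

This net has $2n+2$ neurons, and its fixed weights are $\pm1$. Since $E'<0$, we have $w\to\infty$. From $s_0\sim2e^{-2w}$ and $s_{j+1}\sim s_j^3/3$ we get $\lambda=1/(4\cdot3^n)$.

*The value $\lambda=\infty$ occurs.* Let $E=\tanh^2v+(\tanh(c\tanh v)-\frac12)^2$. Its infimum is zero and is not attained. Both $\mathcal K(E)$ and the set of critical values are finite, the latter because it is definable and has measure zero. So solutions that start with small error diverge, with $E\to0$. Along them $|c|\sqrt E\ge1/4$ eventually, and hence $h\to0$.

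*A single weight can diverge more slowly than the norm.* Let $E=(1-\tanh(c\tanh v))^2$, and start with $c,v>0$. Both weights increase, $E\to0$, and $\cosh^2v-c^2$ is constant. So $c\sim\frac14\log t$, while $v=\log\log t+O(1)$.

*Exponential tails are not enough.* Let $\theta$ be a smooth odd sigmoid with $\theta'>0$ and

$$\theta(z)=1-e^{-z}-\exp(-e^z)\qquad\text{for }z\ge1.$$

It belongs to the class allowed in [So88]. Consider the net of three neurons with error

$$E(w)=\bigl[\theta\bigl(2\theta(w+\log2)-\theta(w)-1\bigr)\bigr]^2.$$

For $w\ge1$ the argument of the outer $\theta$ equals $\exp(-e^w)-2\exp(-2e^w)$. So $-E'(w)$ is asymptotic to a positive multiple of $e^w\exp(-2e^w)$. Solutions that start far enough to the right satisfy $w(t)\sim\log\log t$.

## 7 Conclusions

Under the gradient flow of a tanh net on finite data, logarithmic growth is the slowest way in which the weight vector can diverge, and only finitely many growth constants occur. Several questions remain.

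- Our proof gives no value for the least element of $\Lambda$. For small integer data and fixed weights, how small can it be in terms of the size of the problem?
- In degree 1 with $\lambda<\infty$, does $t\dot w(t)$ converge in the ordinary sense? We have proved only the mean square statement (5).
- Does Theorem 1 extend to sigmoids such as the error function, which are not computed by programs?
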